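# One period for all prices: exact periodic optimal control of incrementally stable finite-input systems at almost every constraint level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic economic model predictive control (MPC) fixes a period length offline, although prices change online. We ask whether one period length can be optimal for all prices, in competition with all operations, periodic or not. We answer this for nonlinear, periodically time-varying systems of any dimension that are incrementally exponentially stable, have finitely many input values and Lipschitz constraints, and pay a price depending on the input and the phase. At every feasible constraint level outside a compact set of Hausdorff dimension zero, one finite family of strictly feasible periodic orbits contains an optimal operation for every price. No convexity, controllability or dissipativity is assumed. The individual periods are polynomially bounded in the inverse distance to the exceptional set. Consequently, at these levels, economic MPC with an artificial periodic orbit and suitable period, horizon and weight is exactly average optimal for a constant price, even under small unknown changes of the dynamics and constraints. Counterexamples show that stability, finiteness of the input set and the restriction on the cost cannot simply be dropped.

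**Index Terms.** Economic MPC, periodic optimal control, optimal operation, discrete actuators, changing prices

## I. Introduction

Economic MPC minimizes an operating cost directly [2]. For plants with daily cycles or switched actuators, its performance is usually compared with that of a periodic orbit. Such a guarantee is only as good as the orbit.

*Motivation.* Köhler, Müller and Allgöwer [1] optimize an artificial orbit of fixed period $T$ online. Their scheme remains feasible under arbitrary price changes. For a constant price, it performs at least as well as a locally optimal $T$-periodic orbit. One of their applications is a building cooled by switched chillers.

This leaves open how much is lost by fixing $T$. In a nonconvex problem, every orbit might be beaten by a longer one. Even if each price has an optimal orbit, its period might be unbounded as the price varies. We show that, for stable plants with finitely many input values and priced inputs, both phenomena are confined to a set of constraint levels of dimension zero.

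*Related Work.* Periodic operation is known to suffice in convex problems, by averaging (cf. [2]), and in planar continuous-time problems [3]. Elsewhere, its optimality or a corresponding dissipativity property is typically a hypothesis [4]–[7], also in mixed-integer problems [8]. For finite input sets, [9] stabilizes a precomputed limit cycle. Incrementally stable switched systems have finite abstractions of any precision [10], including the abstractions by input words [11] used below. These are approximations.

In ergodic optimization, periodic orbits approximate the optimum very quickly [12], and they are optimal for generic [13] or prevalent [14], [15] costs. The latter results perturb the cost in a function space, and the orbit depends on the perturbation. They do not cover every member of a given family of costs under hard constraints.

The closest result is due to Boyland, de Carvalho and Hall [16]. They prove that the set of digit frequencies of $\beta$-expansions is a locally constant rational polytope for almost every $\beta$. In control terms, this corresponds to a particular scalar system with one upper bound, and the proof relies on the lexicographic order. For certain classes of holes in hyperbolic systems, the surviving orbits typically form a subshift of finite type [17], which also gives a polytope. We use neither an order nor a finite-type property. The pigeonhole principle for entropy in Lemma 4 is a form of the entropy decrement argument [18].

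*Contribution.* For incrementally exponentially stable systems with finitely many inputs, Lipschitz constraints and prices on the inputs, we prove the following at every feasible constraint level outside a set of Hausdorff dimension zero:

a) A finite family of strictly feasible periodic orbits, and hence a single period length, attains the optimal average cost for every price (Theorem 1).

b) For a constant price, a suitably tuned version of the scheme in [1] attains this optimum. Sufficiently small changes of the dynamics and constraints cause no loss on average (Proposition 2).

For this class and small changes, b) answers a question posed in the conclusion of [1]. We also treat linear state costs for linear systems, rounded nonlinear costs, and the scalar mixed-integer building model of [1]. In the last case the period may depend on the price.

*Outline.* Section II gives the setup and counterexamples. Section III proves the main theorem. Section IV covers MPC and other costs, Section V discusses two examples, and Section VI concludes.

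*Notation.* We write $|\cdot|$ for the maximum norm, the length of a word and the cardinality of a set. Logarithms and the Shannon entropy $H$ have base 2. For a sequence $a$, let $a_{[t,t')}=a_t\cdots a_{t'-1}$. For $S\subset\mathbb R$ and $s\in(0,1]$, the content $\mathcal H^s(S)$ is the infimum of $\sum_j(\operatorname{diam}S_j)^s$ over countable covers of $S$. It is subadditive, and $\mathcal H^1$ is Lebesgue outer measure. A set has Hausdorff dimension zero if all its contents vanish.

## II. Periodic operation with finitely many inputs

Section II-A states the problem. Section II-B explains what approximation provides, and Section II-C shows what can go wrong.

### A. Problem setup

Consider
$$x(t+1)=f(x(t),u(t),t),\qquad g(x(t),u(t),t)\le c, \tag{1}$$
with $x(t)\in\mathbb X\subseteq\mathbb R^n$ and $u(t)\in\mathbb U$. Both $f$ and the scalar function $g$ are $T_0$-periodic in $t$. We call $c\in\mathbb R$ the *level*. Several constraints are combined by taking their maximum.

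**Assumption 1.** The set $\mathbb U$ is finite with $|\mathbb U|\ge2$. The set $\mathbb X$ is closed and invariant under all inputs, and $g$ is $L_g$-Lipschitz in $x$. There are $C_0\ge1$ and $\rho\in(0,1)$ such that any two trajectories in $\mathbb X$ that start at any time $t$ and have the same input satisfy
$$\|x(t+j)-x'(t+j)\|\le C_0\rho^j\|x(t)-x'(t)\|,\qquad j\ge0. \tag{2}$$

Fix a bounded set $\mathbb X_0\subseteq\mathbb X$, for example a single point. An *operation* is a trajectory on $t\ge0$ with $x(0)\in\mathbb X_0$. It is *$c$-admissible* if $g\le c$ at all times. Its *letters* are
$$a_t=(t\bmod T_0,\;u(t))\in\mathcal A:=\{0,\dots,T_0-1\}\times\mathbb U .$$
A *price* is any vector $y\in\mathbb R^{\mathcal A}$, and the stage cost is
$$\ell(u(t),t,y)=y_{a_t}. \tag{3}$$
This includes any periodic tariff multiplied by any function of the input. The optimal average cost is
$$J^*(c,y)=\inf\ \liminf_{K\to\infty}\frac1K\sum_{t=0}^{K-1}\ell(u(t),t,y),$$
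where the infimum is over $c$-admissible operations.

For a multiple $T$ of $T_0$, let $J_T^*(c,y)$ be the same infimum over eventually $T$-periodic inputs. By (2), such an operation converges to a $T$-periodic orbit. We ask whether there is a $T$ with $J_T^*(c,y)=J^*(c,y)$ for all $y$.

### B. Existing methods

By (2), the state is almost determined by the recent inputs. Graphs of input words [11] therefore give inner and outer approximations of (1), whose optimal costs are minimum cycle means [19]. These bounds converge to $J^*$ at levels where $J^*$ is continuous. However, each refinement may produce longer and better cycles. Convergence alone gives neither an optimal orbit nor a period that is independent of $y$.

### C. Pitfalls

*The inherent period is not enough.* Let $x^+=(x+u)/2$, $\mathbb U=\{0,1\}$, $x(0)=0$, $g=x$ and $\ell=-u$, so that $T_0=1$. Take an integer $q\ge2$ and
$$(2-2^{1-q})^{-1}\le c<\tfrac12+2^{-q}.$$
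One pulse every $q$ steps is admissible, whereas two closer pulses give $x\ge\frac12+2^{-q}$. Thus $J^*=-1/q$, and $T$ must be a multiple of $q$.

*Exceptional levels exist.* Up to time reversal, this example is the digit frequency problem of [16, Sec. 1.3]. Its optimal duty cycle is irrational at uncountably many levels, and at these no periodic orbit is optimal.

*Stability cannot be dropped.* Let $x^+=x+u-\alpha$ with irrational $\alpha\in(0,1)$, $\mathbb U=\{0,1\}$, $x(0)=0$ and $g=|x|$. For every $c\ge1$ there are admissible operations, and all have duty cycle $\alpha$.

*Finiteness cannot be dropped.* Let $x^+=u$ on the complex unit circle, with a second input $v\in[0,1]$, cost $-v$, and
$$g=\max\{\operatorname{Im}(u\bar x),\ v-\operatorname{Im}(u\bar x),\ 1-\operatorname{Re}(u\bar x)\}.$$
For $c\in(0,1/2)$ the optimum is $-2c$. A periodic orbit attains it only by rotating through $\arcsin c$ at every step. This is possible for only countably many $c$.

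*Arbitrary state costs cannot be allowed.* The system $x^+=(x+2u)/3$ with $\mathbb U=\{0,1\}$ encodes its input history injectively in the Cantor set. Let the constraint be inactive, and let the cost be the distance to the set encoding a Sturmian subshift. The optimum is zero, but every periodic orbit has positive cost.

## III. Exact optimality of periodic operation

Section III-A translates the problem into the local constancy of a cone of prices. We prove this by induction on the dimension of the cone. Section III-B handles prices close to a hyperplane with small integer coefficients. Section III-C shows, by an entropy argument, that the cone can change only at such prices. Section III-D combines the two and ends with Theorem 1.

### A. Words and cones

*Splicing.* All operations stay in one bounded set. To see this, compare the trajectories that start from $x(0)$ at times $j$ and $j+1$, apply (2), and sum over $j$. Let $\Delta$ be the diameter of this set. Fix an integer $\nu\ge1$ such that
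$$L_gC_0\Delta\,\rho^{\nu k}\le2^{-k}\quad\text{for all }k\ge1,\qquad\text{and put } h:=\nu\lceil\log|\mathcal A|\rceil .$$

For a letter sequence $a$, the graph $\mathcal G_k(a)$ has the words $a_{[t,t+\nu k)}$ as vertices. Each word $a_{[t,t+\nu k+1)}$ is an edge from its prefix to its suffix, labelled by its first letter. There are at most $2^{hk}$ vertices. We identify a closed walk with its word of labels. For a nonempty word $\gamma$, put $\mathcal G_k(\gamma):=\mathcal G_k(\gamma\gamma\gamma\cdots)$.

Let $\Gamma^{\rm ad}(c)$ be the set of nonempty words $\gamma$ such that the letter sequence of some $c$-admissible operation ends in $\gamma\gamma\gamma\cdots$.

**Lemma 1.** Let Assumption 1 hold, and let $a$ be the letter sequence of a $c$-admissible operation. Every closed walk $\gamma$ of $\mathcal G_k(a)$ lies in $\Gamma^{\rm ad}(c+2^{-k})$. The corresponding operation can be chosen to start repeating $\gamma$ before time $2^{hk}$.

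*Proof.* Follow a shortest path from $a_{[0,\nu k)}$ to the start of $\gamma$, and then repeat $\gamma$. The resulting labels $a'$ agree with $a$ on $[0,\nu k)$. Every word of length $\nu k+1$ in $a'$ occurs in $a$, so the phases in $a'$ are consistent.

Apply these inputs from the same initial state. For $t<\nu k$ nothing changes. For $t\ge\nu k$, the current letter and its $\nu k$ predecessors agree with those of $a$ at some time $t'$. Hence $\|x'(t)-x(t')\|\le C_0\rho^{\nu k}\Delta$, and $g\le c+2^{-k}$ at time $t$. ∎

*Local families.* The induction needs a more general object. A *local family* on an interval $I\subseteq\mathbb R$ is an increasing family $(\Gamma(c))_{c\in I}$ of sets of nonempty words with the following property:

> If $\gamma\in\Gamma(c)$, $k\ge1$ and $c+2^{-k}\in I$, then all closed walks of $\mathcal G_k(\gamma)$ lie in $\Gamma(c+2^{-k})$.

By Lemma 1, $\Gamma^{\rm ad}$ is a local family on $\mathbb R$.

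A *weight* of dimension $d$ and size $p$ is a map $\varphi:\mathcal A\to\mathbb Z^d$ with $|\varphi(a)|\le2^p$, where $p\ge1$ is an integer. It also has every larger size. We extend $\varphi$ additively to words.

One period of $\gamma$ is a closed walk that uses every edge of $\mathcal G_k(\gamma)$. Splitting it into simple closed walks gives, for $\gamma\in\Gamma(c)$ and $c+2^{-k}\in I$,
$$\varphi(\gamma)=\sum_j\varphi(\gamma_j),\qquad\gamma_j\in\Gamma(c+2^{-k}),\quad|\gamma_j|\le2^{hk}. \tag{4}$$

*Locking.* The *cone* of $(\Gamma,\varphi)$ is
$$\mathcal Y(c)=\{y\in\mathbb R^d:\ y\cdot\varphi(\gamma)\ge0\text{ for all }\gamma\in\Gamma(c)\}.$$
It decreases with $c$. A level $c\in I$ is *$k$-locked* if $c\pm2^{-k}\in I$ and $\mathcal Y(c-2^{-k})=\mathcal Y(c+2^{-k})$. Let $U_k(\Gamma,\varphi)$ be the set of all other levels in $I$.

Fix $s\in(0,1]$. We will prove the following statement for every $d$.

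> **P($d$).** There is an integer $\Lambda_d\ge1$ such that $\mathcal H^s(U_{\Lambda_dp}(\Gamma,\varphi))\le2^{-p}$ for every local family $\Gamma$, every $p$, and every weight $\varphi$ of dimension $d$ and size $p$.

The constants $\Lambda_d,M,D,q_*$ in the induction depend only on $d,s,|\mathcal A|,\nu$. They do not depend on the family, its interval or the weight.

### B. Prices near a rational hyperplane

**Lemma 2.** Let $d\ge2$ and suppose P($d-1$) holds. There is an integer $M$ with the following property. For every local family and every weight of dimension $d$ and size $q$, there is a set $B$ with $\mathcal H^s(B)\le2^{1-q}$ such that, for $c\in I\setminus B$:

1. $c\pm2^{-Mq}\in I$.
2. If $y\in\mathcal Y(c-2^{-Mq})$, $|y|=1$, and $|w\cdot y|\le2^{-Mq}$ for some $w\in\mathbb Z^d$ with $0<|w|\le2^q$, then $y\in\mathcal Y(c+2^{-Mq})$.

*Proof.* With $\Lambda=\Lambda_{d-1}$, define
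$$k_1=4d\Lambda q,\qquad q'=3dhk_1,\qquad k_2=4d\Lambda q',\qquad Mq=3hk_2 .$$

**Part I: sections.** For each $w\in\mathbb Z^d$ with $0<|w|\le2^q$, choose $i$ with $w_i\ne0$. The weight $\varphi_w=(w_i\varphi_j-w_j\varphi_i)_{j\ne i}$ has dimension $d-1$ and size $4dq$. Its cone is $\mathcal Y(c)\cap w^\perp$, written in a basis of $w^\perp$. There are at most $2^{3dq}$ such vectors $w$. Hence P($d-1$) gives
$$B_1:=\bigcup_wU_{k_1}(\Gamma,\varphi_w),\qquad\mathcal H^s(B_1)\le2^{3dq-4dq}\le2^{-q}.$$

**Part II: words of zero cost.** For $v\in\mathbb Z^d$ with $0<|v|\le2^{q'}$, put
$$I_v=\{c\in I:v\in\mathcal Y(c)\},\qquad\Gamma_v(c)=\{\gamma\in\Gamma(c):v\cdot\varphi(\gamma)=0\}.$$
This is a local family on the interval $I_v$. Indeed, let $\gamma\in\Gamma_v(c)$ and $c+2^{-k}\in I_v$. Then $v\cdot\varphi\ge0$ on all closed walks of $\mathcal G_k(\gamma)$. Given one such walk $\gamma'$, subtract its edge counts from those of $|\gamma'|$ periods of $\gamma$. The result is a nonnegative integer circulation, hence a sum of closed walks. Thus also $v\cdot\varphi(\gamma')\le0$.

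The cone $\mathcal Y_v(c)$ of $(\Gamma_v,\varphi)$ contains $\mathcal Y(c)$ and is invariant under adding real multiples of $v$. It is therefore determined by its section with $\{y_i=0\}$, for an index $i$ with $v_i\ne0$. This section is the cone of the weight $\varphi^v$ obtained by deleting coordinate $i$. As in Part I,
$$B_2:=\bigcup_vU_{k_2}(\Gamma_v,\varphi^v),\qquad\mathcal H^s(B_2)\le2^{-q}.$$
Set $B=B_1\cup B_2$. Assertion 1 follows from $c\notin B_1$.

**Part III: decomposition of $y$.** Let $c,y,w$ be as in assertion 2. We may assume $w\cdot y\ge0$. Fix a closed orthant containing $y$. Let $P$ consist of all $z$ in this orthant with $w\cdot z\ge0$ and
$$z\cdot\varphi(\gamma)\ge0\quad\text{for all }\gamma\in\Gamma(c-2^{-k_1-1})\text{ with }|\gamma|\le2^{h(k_1+1)} .$$
Then $y\in P$, and $P\subseteq\mathcal Y(c-2^{-k_1})$ by (4).

The cone $P$ is pointed and polyhedral, with integer coefficients bounded by $2^{q+h(k_1+1)}$. By Cramer's rule, its extreme rays are spanned by integer vectors of norm at most $(d\,2^{q+h(k_1+1)})^d\le2^{q'}$. By Carathéodory's theorem, $y=\sum_it_iv_i$ with at most $d$ such vectors $v_i$ and with $t_i\ge0$.

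If $w\cdot v_i\neq0$, then $w\cdot v_i\ge1$, and so $t_i\le w\cdot y\le2^{-Mq}$. Therefore
$$y=z+e,\qquad z=\sum_{w\cdot v_i=0}t_iv_i,\qquad|e|\le d\,2^{q'-Mq}\le\tfrac12 .$$
Some term $tv$ of $z$ has $t\ge2^{-q'}/(2d)$. Since $c\notin B_1$, every $v_i$ occurring in $z$ lies in $\mathcal Y(c+2^{-k_1})$. In particular $c\in I_v$. Since $c\notin B_2$,
$$y\in\mathcal Y(c-2^{-k_2})\subseteq\mathcal Y_v(c-2^{-k_2})=\mathcal Y_v(c+2^{-k_2}). \tag{5}$$

**Part IV: conclusion.** By (4) with $k=k_2+1$, it suffices to show $y\cdot\varphi(\gamma)\ge0$ for all $\gamma\in\Gamma(c+2^{-k_2})$ with $|\gamma|\le2^{h(k_2+1)}$.

If $v\cdot\varphi(\gamma)=0$, this follows from (5). Otherwise $v\cdot\varphi(\gamma)\ge1$, and the other terms of $z$ contribute nonnegatively. Hence
$$y\cdot\varphi(\gamma)\ge\frac{2^{-q'}}{2d}-d^2\,2^{q'+q+h(k_2+1)-Mq}>0,$$
because $2q'+q+\log(2d^3)\le4q'<k_2$ and $Mq=3hk_2$. ∎

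### C. Critical prices are nearly rationally dependent

*Continuity.* Monotonicity alone implies that the cone moves little near most levels.

**Lemma 3.** Given $d$ and $M$, there is an integer $D\ge M$ with the following property. For every local family, every weight of dimension $d$ and every integer $q\ge1$, there is a set $B'$ with $\mathcal H^s(B')\le2^{-q}$ such that, for $c\in I\setminus B'$:

1. $c\pm2^{1-Dq}\in I$.
2. Every $y\in\mathcal Y(c-2^{1-Dq})$ with $|y|\le1$ lies within $2^{-(M+3)q}$ of a point of $\mathcal Y(c+2^{1-Dq})$.

*Proof.* Cover $[-1,1]^d$ by at most $2^{d(M+4)q}$ cubes of side $2^{-(M+3)q}$. The levels at which $\mathcal Y$ meets a given cube form an initial segment of $I$. Let $B'$ be the closed $2^{1-Dq}$-neighbourhood of the finite suprema of these segments and the finite endpoints of $I$.

For $c\in I\setminus B'$, the two cones meet the same cubes. Finally,
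$$\mathcal H^s(B')\le(2^{d(M+4)q}+2)\,2^{s(2-Dq)},$$
which is at most $2^{-q}$ for all $q\ge1$ if $D$ is large. ∎

*Entropy.* The next lemma is the central step. Along a word of almost zero cost, a storage function records the accumulated cost. Its value can essentially be read both from the recent letters and from the coming ones. If the price has no approximate integer relation, the storage takes many values, so neighbouring words share much information. A finite alphabet cannot support this at many scales.

**Lemma 4.** Given an integer $D\ge1$, put $m=8hD+1$. There is an integer $q_*\ge1$ with the following property. Let $\varphi$ be a weight of size $p$, and let $\gamma$ be a word with $\varphi(\gamma)\ne0$. Let $q_0\ge\max\{2p,q_*\}$ be an integer, and put $q_i=2^iq_0$. For $i=1,\dots,m$, suppose that $y_i\in\mathbb R^d$ and $\sigma_i>0$ satisfy
$$y_i\cdot\varphi\ge0\ \text{ on all closed walks of }\mathcal G_{Dq_i}(\gamma),\qquad y_i\cdot\varphi(\gamma)\le\sigma_i4^{-q_i}|\varphi(\gamma)|. \tag{6}$$
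Then, for some $i$, there is $w\in\mathbb Z^d$ with $0<|w|\le2^{q_i}$ and $|w\cdot y_i|\le2\sigma_i$.

*Proof.* Suppose there is no such pair $(i,w)$. Write $a=\gamma\gamma\cdots$, $S_t=\varphi(a_{[0,t)})$ and $L_i=\nu Dq_i$. The steps of $S$ are bounded by $2^p$, and $|S_t|\to\infty$.

**Part I: storage functions.** By (6), shortest-path distances for the cost $y_i\cdot\varphi$ define a potential on the vertices of $\mathcal G_{Dq_i}(\gamma)$. Let $\lambda_i(t)$ be its value at $a_{[t,t+L_i)}$. The rotated cost
$$e_i(t)=y_i\cdot\varphi(a_t)+\lambda_i(t)-\lambda_i(t+1)$$
is nonnegative and periodic, and it sums to $y_i\cdot\varphi(\gamma)$ over one period. Write $e_i(W)$ for its sum over a set of times $W$. For $t<t'$,
$$\lambda_i(t')-\lambda_i(t)=y_i\cdot(S_{t'}-S_t)-e_i([t,t')). \tag{7}$$

**Part II: a tree of time intervals.** Put $R_i=2^{q_i-1}\ge2^p$ for $0\le i\le m$. The *$i$-block* starting at $t$ is $[t,t')$, where $t'$ is the first later time with $|S_{t'}-S_t|\ge R_i$. Note that $|S_{t'}-S_t|<2R_i$.

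For $i\ge1$, this block has $b_i=R_i/(4R_{i-1})=2^{q_i/2-2}$ *children*. Child $j\in\{0,\dots,b_i-1\}$ is the $(i-1)$-block starting at the first time $t_j\ge t$ with $|S_{t_j}-S_t|\ge4jR_{i-1}$. Every time $t''$ in child $j$ satisfies
$$(4j-1)R_{i-1}<|S_{t''}-S_t|<(4j+2)R_{i-1}.$$
Hence the children are disjoint subintervals of their parent. Moreover, values of $S$ in different children differ by a nonzero integer vector of norm less than $2^{q_i}$.

Call an $i$-block $W$ *good* if $e_i(W)\le\sigma_i$. By (7) and our supposition,
$$|\lambda_i(t')-\lambda_i(t'')|>\sigma_i\quad\text{for }t',t''\text{ in different children of a good }i\text{-block}. \tag{8}$$

**Part III: a random time.** Take $b$ consecutive $m$-blocks starting at time $0$. Their total displacement is at most $2R_mb$. For large $b$, they therefore meet at most $4R_mb/|\varphi(\gamma)|$ periods.

Choose $W_m$ uniformly among these blocks. Then choose $W_{i-1}$ uniformly among the children of $W_i$, for $i=m,\dots,1$. Since children are disjoint, (6) gives
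$$\mathbb E\,e_i(W_i)\le\frac{4R_m\sigma_i4^{-q_i}}{b_{i+1}\cdots b_m}=4^{m-i+1}R_i\sigma_i4^{-q_i}\le4^m2^{-q_i}\sigma_i .$$
By Markov's inequality, $W_i$ fails to be good with probability at most $\pi_i:=4^m2^{-q_i}$.

The block $W_0$ has length at least $R_02^{-p}\ge2^{q_0/2-1}$. For large $q_*$, this exceeds $L_m^2+L_m$. Let $\tau$ be the first time of $W_0$ plus an independent uniform element of $\{0,\dots,L_m^2-1\}$. Then $[\tau,\tau+L_m)\subseteq W_0$.

**Part IV: entropy decrement.** Fix $1\le i\le m$, and put
$$X=a_{[\tau,\tau+L_i)},\qquad X'=a_{[\tau+L_i,\tau+2L_i)},\qquad Z=\lfloor\lambda_i(\tau)/\sigma_i\rfloor .$$
Since $Z$ is a function of $X$,
$$H(X,X')\le H(X)+H(X')-H(Z)+H(Z\mid X'). \tag{9}$$
We estimate the last three terms.

First, the laws of $\tau$ and $\tau+L_i$ have total variation distance at most $L_i/L_m^2\le1/L_i$. Coupling and Fano's inequality give
$$H(X')\le H(X)+1+\log|\mathcal A| .$$

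Second, given a good $W_i$, the value of $Z$ determines the uniformly chosen child $W_{i-1}$, by (8). Thus
$$H(Z)\ge H(Z\mid W_i)\ge(1-\pi_i)(q_i/2-2).$$

Third, $X'$ determines $\lambda_i(\tau+L_i)$, and the letter counts of $X$ determine $S_{\tau+L_i}-S_\tau$. If $W_i$ is good, (7) then leaves at most two values for $Z$. Conditioning on the letter counts and on whether $W_i$ is good gives
$$H(Z\mid X')\le2+|\mathcal A|\log(L_i+1)+\pi_iL_i\log|\mathcal A| .$$

Write $H_i=H(a_{[\tau,\tau+L_i)})$ for $1\le i\le m+1$. For large $q_*$, these estimates and (9) yield $H_{i+1}\le2H_i-q_i/4$. Divide by $q_{i+1}=2q_i$ and sum over $i$:
$$0\le\frac{H_{m+1}}{q_{m+1}}\le\frac{H_1}{q_1}-\frac m8\le hD-\frac m8<0 .$$
This is a contradiction. ∎

### D. One period for all prices

**Proposition 1.** P($d$) holds for every $d\ge1$ and every $s\in(0,1]$.

*Proof.* For $d=1$, the cone is determined by whether it contains $1$ and whether it contains $-1$. Including the endpoints of $I$, the set $U_k$ is covered by four intervals of length $2^{1-k}$. Thus $\Lambda_1=\lceil4/s\rceil$ suffices.

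Let $d\ge2$ and assume P($d-1$). Take $M$, $D$ and $m,q_*$ from Lemmas 2, 3 and 4, in this order. Put
$$q_0=(q_*+2d)p,\qquad q_i=2^iq_0,\qquad k=Dq_m=:\Lambda_dp .$$
Remove from $I$ the sets $B$ and $B'$ for $q=q_1,\dots,q_m$. Their total content is at most $3\sum_{i\ge1}2^{-q_i}\le2^{-p}$. We show that every remaining level $c$ is $k$-locked.

We have $c\pm2^{-k}\in I$. If $c$ is not $k$-locked, there are $y\in\mathcal Y(c-2^{-k})$ with $|y|=1$ and $\gamma\in\Gamma(c+2^{-k})$ such that $y\cdot\varphi(\gamma)<0$. Lemma 3 provides
$$y_i\in\mathcal Y(c+2^{1-Dq_i}),\qquad|y_i-y|\le\theta_i:=2^{-(M+3)q_i}.$$
All closed walks of $\mathcal G_{Dq_i}(\gamma)$ lie in $\Gamma(c+2^{1-Dq_i})$, and $y_i\cdot\varphi(\gamma)\le d\theta_i|\varphi(\gamma)|$. Hence (6) holds with $\sigma_i=d\theta_i4^{q_i}$.

Lemma 4 gives an index $i$ and an integer vector $w$ with $0<|w|\le2^{q_i}$ and
$$|w\cdot y|\le2\sigma_i+d\theta_i2^{q_i}\le3d\,2^{-(M+1)q_i}\le2^{-Mq_i}.$$
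Since $k\ge Mq_i$, Lemma 2 applies and yields $y\in\mathcal Y(c+2^{-Mq_i})\subseteq\mathcal Y(c+2^{-k})$. This contradicts $y\cdot\varphi(\gamma)<0$. ∎

**Theorem 1.** Let Assumption 1 hold, let $\mathbb X_0$ be bounded, and consider the stage cost (3). There is a compact set $E\subset\mathbb R$, independent of the price, with the following properties.

**a)** $E$ has Hausdorff dimension zero. Moreover, there is $\eta>0$, depending only on $|\mathcal A|$ and $\nu$, such that the $\delta$-neighbourhood of $E$ has measure at most $2\delta^\eta$ for all small $\delta$.

**b)** Let $c\notin E$, and suppose a $c$-admissible operation exists. Choose $\delta\in(0,1]$ with $2\delta<\operatorname{dist}(c,E)$, and put $Q=(4/\delta)^h$. There is a finite nonempty family of periodic orbits, each of period at most $Q$, such that:

- Each orbit is the limit of a $(c-\delta)$-admissible operation that uses the orbit's input from time $Q$ on.
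- If $\ell^*(y)$ is the least average cost in the family, then every $(c+\delta)$-admissible operation satisfies
$$\sum_{t=t_1}^{t_2-1}\ell(u(t),t,y)\ge(t_2-t_1)\ell^*(y)-2Q|y| \tag{10}$$
for all $y\in\mathbb R^{\mathcal A}$ and all $0\le t_1<t_2$.

**c)** In the situation of b), let $T$ be a common multiple of $T_0$ and the periods. Then
$$J^*_T(c',y)=J^*(c',y)=\ell^*(y)\qquad\text{for all }y\in\mathbb R^{\mathcal A}\text{ and all }|c'-c|\le\delta .$$

*Proof.* Take $\Gamma=\Gamma^{\rm ad}$, and let $\varphi(\gamma)\in\mathbb Z^{\mathcal A}$ count the letters of $\gamma$, so that $d=|\mathcal A|$. Let $E$ be the closed set of levels at which $\mathcal Y$ is not locally constant.

a) Every level at distance less than $2^{-k}$ from $E$ lies in $U_k$. Proposition 1 therefore gives $\mathcal H^s(E)=0$ for all $s$. With $s=1$, it gives the measure bound with $\eta=1/\Lambda_d$. This bound also forces $E$ to be bounded.

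b) The cone is constant on $[c-2\delta,c+2\delta]$. Let $k$ be the least integer with $2^{-k}\le\delta/2$, so that $2^{hk}\le Q$. Define
$$\mathcal C=\{\gamma\in\Gamma(c-2\delta+2^{-k}):\ |\gamma|\le2^{hk}\}.$$
By Lemma 1, $\Gamma(c+2\delta)\ne\emptyset$, so $-\mathbf 1\notin\mathcal Y(c+2\delta)=\mathcal Y(c-2\delta)$. Hence $\Gamma(c-2\delta)\ne\emptyset$, and $\mathcal C\ne\emptyset$ by (4). Again by Lemma 1, each word in $\mathcal C$ is repeated by a $(c-\delta)$-admissible operation, starting before time $Q$. We take the limiting orbits of these operations.

The vector $y'=y-\ell^*(y)\mathbf 1$ satisfies $|y'|\le2|y|$ and has nonnegative cost on $\mathcal C$. By (4),
$$y'\in\mathcal Y(c-2\delta)=\mathcal Y(c+2\delta).$$
Let $a$ be the letter sequence of a $(c+\delta)$-admissible operation. The interval $[t_1,t_2)$ defines a walk in $\mathcal G_k(a)$. It splits into closed walks and fewer than $Q$ further edges. The closed walks lie in $\Gamma(c+2\delta)$ by Lemma 1, so their $y'$-cost is nonnegative. This proves (10).

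c) By (10), $\ell^*(y)\le J^*(c',y)\le J_T^*(c',y)$. The operations in b) give $J_T^*(c',y)\le\ell^*(y)$. ∎

**Remark 1.** Inequality (10) bounds the available storage for the supply rate $\ell-\ell^*(y)$ along admissible operations. Dissipativity in this sense is thus a conclusion. We do not claim strict dissipativity or uniqueness of the optimal orbit. The polynomial bound concerns the individual periods, and their common multiple $T$ may be much larger.

## IV. Economic MPC and variations

Section IV-A applies Theorem 1 to the scheme of [1]. Section IV-B enlarges the class of costs, and Section IV-C discusses computation.

### A. Economic MPC with changing dynamics and constraints

Let $\mathbb X_0=\{x_0\}$, and take $c,\delta,Q,T$ from Theorem 1. Suppose that the real plant starts at $x_0$, has dynamics $\tilde f$ leaving $\mathbb X$ invariant, and must satisfy $\tilde g\le c$. Both functions are unknown and may depend on time arbitrarily, subject to
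$$\|\tilde f-f\|\le\bar w,\qquad|\tilde g-g|\le\bar w,\qquad\Big(1+\frac{L_gC_0}{1-\rho}\Big)\bar w\le\delta. \tag{11}$$

The controller propagates the nominal state $x(t)$. With $\ell_j=\ell(u(j|t),t+j,y(t))$ and $J_T=\sum_{j=0}^{T-1}\ell_{N+j}$, it solves
$$\begin{aligned}\min_{u(\cdot|t)}\quad&\sum_{j=0}^{N-1}\ell_j+\sum_{j=0}^{T-1}\frac{T-1-j}{T}\,\ell_{N+j}+\beta J_T\\ \text{s.t.}\quad&u(j+T|t)=u(j|t),\quad j\ge N,\\&g(x(j|t),u(j|t),t+j)\le c-\delta,\quad j\ge0,\end{aligned} \tag{12}$$
where $x(\cdot|t)$ is the nominal prediction from $x(t)$. It then applies $u(0|t)$.

This is the scheme of [1] with the modified terminal cost of [1, Sec. IV-B], a constant weight, and no memory states. The terminal controller applies the reference input. The constraints for $j\ge N$ describe its maximal admissible terminal set.

Let $\operatorname{gap}(y)$ be the least positive difference between two sums of $T$ entries of $y$, or $\infty$ if there is none. For prices quoted in a fixed currency unit, it is at least that unit.

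**Proposition 2.** In the setting of Theorem 1 b) and c), let (11) hold and let $N\ge Q$. For every price signal, (12) is feasible at all times and the real plant satisfies its constraints.

Suppose further that $y(t)=y$ on $[t_1,t_2)$, that $\beta>2(N+T)|y|/\operatorname{gap}(y)$, and that (12) has a feasible point with $J_T=T\ell^*(y)$ at time $t_1$. The last condition always holds if $t_1=0$. Then, on $[t_1,t_2)$, the closed-loop cost exceeds that of any input admissible for the real plant for all $t\ge0$ by at most
$$2(N+T+Q)|y| .$$
In particular, for a constant price and such a weight, the closed loop is exactly average optimal, even against controllers that know $\tilde f$ and $\tilde g$ in advance.

*Proof.* Under the same input, the real and nominal states differ by at most $C_0\bar w/(1-\rho)$, by (2) and telescoping. By (11), the constraint values differ by at most $\delta$. Thus nominal $(c-\delta)$-admissibility implies real admissibility, which in turn implies nominal $(c+\delta)$-admissibility.

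Theorem 1 b) supplies a feasible point at $t=0$ for each orbit in the family. Shifting a feasible input preserves feasibility and, at a constant price, the value of $J_T$.

Every feasible point, appended to the past inputs, is a $(c-\delta)$-admissible operation. Hence $J_T\ge T\ell^*(y)$ by (10). Let $V$ be the objective without the term $\beta J_T$, so that $|V|\le(N+T)|y|$. By the choice of $\beta$ and induction, every minimizer on $[t_1,t_2)$ has $J_T=T\ell^*(y)$.

As in [1, Lemma 5], shifting changes $V$ by $-\ell_0+J_T/T$. Optimality and summation give
$$\sum_{t=t_1}^{t_2-1}\ell(u(t),t,y)\le(t_2-t_1)\ell^*(y)+2(N+T)|y| .$$
Applying (10) to the competing input completes the proof. ∎

After a price change, the reachability condition is a real assumption. Without controllability, earlier decisions may be irreversible.

### B. Other constraints and stage costs

*Several bounds.* Consider constraints $g_j\le b_j$ and apply Theorem 1 to $g=\max_j(g_j-b_j)$. By monotonicity, the cone is locally constant in $b$ as soon as it is locally constant in the direction $\mathbf 1$. The exceptional vectors $b$ thus form a closed set that meets each line parallel to $\mathbf 1$ in dimension zero. By Fubini's theorem, this set has measure zero.

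*Linear state costs.* Let $f=A(t)x+b(u,t)$ satisfy Assumption 1 on $\mathbb R^n$. Add a term $z(t)^\top x$ to the cost, with $z$ being $T_0$-periodic. As in [1, Sec. IV-A], take the periodic solution of the adjoint equation $p(t)=z(t)+A(t)^\top p(t+1)$. Then
$$z(t)^\top x(t)=p(t+1)^\top b(u(t),t)+p(t)^\top x(t)-p(t+1)^\top x(t+1).$$
Up to a bounded telescoping term, the cost has the form (3). The same family of orbits is therefore optimal for all $z$ as well.

*Rounded nonlinear costs.* Let the functions $\ell_j(x,u,t)$ be Lipschitz in $x$ and $T_0$-periodic. Add to (3) finitely many charges
$$z_j(t)\,\lceil\ell_j(x,u,t)-b_j\rceil,$$
with $T_0$-periodic tariffs $z_j\ge0$. Introduce integer inputs $m_j$ with constraints $\ell_j-m_j\le b_j$ and costs $z_j(t)m_j$. For bounded offsets $b_j$, a finite range of $m_j$ suffices. The smallest feasible $m_j$ reproduces the charge, so the two problems have the same optimum.

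Hence, for almost every vector of constraint bounds and rounding offsets at which the problem is feasible, one period is optimal for all tariffs. By rescaling $\ell_j$, the rounding unit can be arbitrarily small.

### C. Finite computation

Let $\mathbb X_0=\{x_0\}$. Assign to each phase-consistent word of length $\nu k+1$ its final value of $g$, simulated from $x_0$. Choose $\Delta$ to cover these simulations too. The assigned value is then within $2^{-k}$ of the true value at any occurrence of the word.

Form two graphs from the words with values at most $c-2^{-k}$ and at most $c+2^{-k}$, respectively. In each, keep the part reachable from initial words that satisfy the constraints. Their minimum cycle means lie in
$$[J^*(c,y),\,J^*(c-2^{1-k},y)]\qquad\text{and}\qquad[J^*(c+2^{1-k},y),\,J^*(c,y)].$$
By Theorem 1 c), they coincide once $2^{1-k}\le\delta$.

At a feasible level $c\notin E$, increasing $k$ therefore terminates with an optimal orbit and a certificate of optimality, without knowledge of $E$ or $\delta$. With Karp's algorithm [19], the number of arithmetic operations for a fixed system is polynomial in $1/\delta$.

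## V. Examples

The first example has mixed-integer inputs. The second shows that polynomial growth of the period really occurs.

### A. Building cooling

The building model in [1, Sec. V-A] has the form
$$x(t+1)=Ax(t)+Bu(t)+e(t),\qquad x_{\min}(t)-c\le x(t)\le x_{\max}(t)+c,$$
with scalar $0<A<1$, $T_0$-periodic data and cost $y(t)u$. We have added the comfort allowance $c$. The input set $\mathbb U$ is a finite union of compact intervals, so Theorem 1 does not apply directly. We leave the initial state free.

**Proposition 3.** For this model there is a compact set $E$ of Hausdorff dimension zero with the following property. For every feasible $c\notin E$ and every $T_0$-periodic tariff without zero entries, a periodic orbit attains the optimal average cost $J^*$. Its period may depend on the tariff.

*Proof.* Let $\mathbb U'$ be the finite set of endpoints of the intervals. Let $\mathbb X_0$ be a bounded interval containing the states of all bounded bi-infinite trajectories. Take $E$ from Theorem 1 for $\mathbb U'$ and $\mathbb X_0$.

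The admissible bi-infinite trajectories with inputs in $\mathbb U$ form a compact set, invariant under the shift by $T_0$. By the Krylov–Bogolyubov construction, ergodic decomposition and Birkhoff's theorem [20], some ergodic measure on this set has average cost $J^*$.

Suppose first that, for some $t_0$, the state $x(t_0)$ equals a given one of its bounds with positive probability. The segment up to the first return to this event is an admissible periodic orbit. Its cost minus $J^*$ times its length is nonnegative. By Kac's formula, this quantity has integral zero over the event. Hence one of these orbits is optimal.

Otherwise, all state constraints are almost surely inactive. Suppose $u(t_0)\notin\mathbb U'$ with positive probability, for some $t_0$. By recurrence, there are $t_1\in t_0+T_0\{1,2,\dots\}$ and $\varepsilon>0$ such that the following has positive probability: $u(t_0)$, $u(t_1)$ and the states on $(t_0,t_1]$ all lie at least $\varepsilon$ inside their constraint sets.

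Change $u(t_0)$ by $\zeta$ and $u(t_1)$ by $-A^{t_1-t_0}\zeta$. This affects the state only on $(t_0,t_1]$, and it changes the cost by
$$y(t_0)\,(1-A^{t_1-t_0})\,\zeta .$$
A small $\zeta$ of the right sign gives an admissible strict improvement. By Birkhoff's theorem, it can be made on disjoint windows of positive frequency. This contradicts optimality.

Thus almost every trajectory uses only $\mathbb U'$, and Theorem 1 gives a periodic orbit that is no more expensive. ∎

### B. A plant that needs long periods

Let $x^+=(x+u)/5$, $\mathbb U=\{0,1,2,3\}$ and $x(0)=0$. The base-5 digits of the state are the past inputs. States sharing their first $k$ digits are within $5^{-k}$ of each other. All other pairs are at least $5^{-k}/4$ apart.

Write $[j]$ for the binary numeral of $j$, and consider the input
$$\hat u=3\;2\,[1]\;2\,[2]\;2\,[3]\;2\cdots .$$
Let $g(x)$ be the distance to the set of states visited under $\hat u$. The cost is $-1$ for $u=3$ and zero otherwise.

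For any $c>0$, choose $k$ with $5^{-k}\le c$. Follow $\hat u$ until $k$ consecutive zeros have occurred, and repeat this segment. The resulting operation is admissible, so $J^*<0$.

Now let $k=2m+3$ and $0<c<5^{-k}/4$. Every word of length $k$ in an admissible input occurs in $0^k\hat u$. The letter $3$ and each block $2[j]2$ occur there only once. While the numerals have at most $m$ digits, any $k-1$ consecutive letters of $\hat u$ contain one of these markers. After a $3$, the input must therefore copy $\hat u$ for at least $2^m$ steps. Hence every optimal periodic orbit has period at least $2^m$.

The levels that admit no optimal orbit of period at most $Q$ thus have measure at least a constant times $Q^{-5}$. Under Assumption 1, Theorem 1 bounds the measure of the feasible levels with this property by $O(Q^{-\eta/h})$. The power law is therefore sharp up to its exponent.

## VI. Conclusion

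For incrementally exponentially stable systems with finitely many inputs, Lipschitz constraints and prices on the inputs, a suitable fixed period length loses nothing on average. Outside a set of constraint levels of Hausdorff dimension zero, one finite family of periodic orbits is optimal for all prices. It remains feasible and optimal under small changes of the model.

The constants in the proof are far too large to guide the choice of $T$, for which the test in Section IV-C is better suited. We have not determined the best exponent $\eta$, nor whether Proposition 3 extends to mixed-integer plants with several states.
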